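# Surveillance in a Flowing and Abruptly Changing World: Optimal Regret via an Observability Index

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study $M$ robots that pool their measurements and sample among $N>M$ regions at $T$ instants of a mission, with no charge for travel. The mean rewards are linearly independent outputs of a known linear system that evolves on the time scale of the mission. Its state is drawn afresh from a nondegenerate Gaussian distribution at $\zeta$ arbitrary, unknown times that are fixed in advance. For every such system that can reverse the order of two regions, we determine the optimal regret, averaged over the draws, up to logarithmic factors and system-dependent constants. For $M\ge2$ it is $\zeta+\min\{T^{1/3},\zeta T^{2\kappa/(6\kappa+3)}\}$. Here $\kappa$ is an observability index: the number of derivatives of the signals at the occupied regions needed to reconstruct a region that is about to overtake one of them. For one robot and $\zeta\ge2$ it is $\zeta^{2/3}T^{1/3}$, whatever the index. An adaptive-window upper credible limit algorithm attains these rates without knowing $\zeta$, the change times or the prior.

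## I. Introduction

A robot that monitors an algal bloom or a heat plume is watching a field that moves. Currents carry it and diffusion spreads it, by laws that are often well known, and now and then an event replaces it altogether. The motion keeps shifting the best location. It also makes the signal at one location carry traces of the others. This paper asks how much that information is worth.

Srivastava, Reverdy and Leonard [1] cast surveillance as a multiarmed bandit (MAB) problem with Gaussian rewards, a correlated prior and change points. Their sliding-window upper credible limit (UCL) algorithms serve one robot in a field that is constant between changes. They closed with two questions: how several robots should operate, and what happens if the field follows known dynamics between changes. We answer both for linear dynamics and robots that share their data.

The prevailing rate for bandits with $\zeta$ changes is $\sqrt{\zeta T}$. Up to logarithms, it is attainable without knowing $\zeta$ [3], [4], and a square root is unavoidable when the new means are adversarial [2]. It also appears in the guarantees for several players [5] and for changes that affect all arms [6]. For unknown smooth drift the minimax rates exceed $\sqrt T$ [8], [9]. Rewards generated by latent linear systems are studied in [10], [11].

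As in the global switching model of Mellor and Shapiro [7], who give no regret bounds, we draw each new field from a prior and average over the draw. For a single constant field, this Bayesian regret is of order $\log^2T$ [12]. To our knowledge, no published result gives the optimal rate under known dynamics, or relates a regret exponent to an observability index.

The exponent has a simple explanation, which the proofs make precise. When one region overtakes another, their means stay within $\epsilon$ for about $\epsilon T$ steps, and telling them apart takes $\epsilon^{-2}$ samples. An unforeseen overtaking therefore has critical accuracy $\epsilon=T^{-1/3}$ and costs $T^{1/3}$. After watching for a fraction $x$ of the mission, the team knows the rising region to accuracy $(xT)^{-1/2}x^{-\kappa}$ without visiting it. This reaches $T^{-1/3}$ at $x=T^{-1/(6\kappa+3)}$, and an overtaking comes that early with probability of order $x$. The product is $T^{2\kappa/(6\kappa+3)}$. A single robot loses this benefit, because a change too often leaves its one signal almost unaltered.

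Section II defines the problem and the index. Section III gives the algorithm and its analysis, Section IV proves matching lower bounds, and Section V computes the index in examples.

Several ingredients are borrowed. Confidence ellipsoids and the potential argument come from [13], and the use of margin probabilities from contextual bandits [14]. Restarting on inconsistent data, and exploring more as detections accumulate, follow [3], [6]. The idea that optimistic estimates expose changes is from [4]. Lemma 1 rests on a weak form of the Turán–Nazarov inequality [15], which we prove directly.

## II. Preliminaries

### A. The Gaussian MAB Problem with Known Dynamics

Fix integers $1\le M<N\le d$, a matrix $A\in\mathbb R^{d\times d}$, linearly independent vectors $\mathbf c_1,\dots,\mathbf c_N\in\mathbb R^d$, a noise level $\sigma>0$, and a prior $\mathcal N(\mu_0,\Sigma_0)$ with $\Sigma_0$ positive definite. We call these data *the system*.

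There are at most $\zeta\le T$ deterministic change points $1=\nu_1<\nu_2<\dots\le T$; time 1 counts as one. They cut the horizon into *segments* of lengths $T_1,T_2,\dots$. At a change point, the state $\theta_t$ is drawn from the prior independently of the past. At other times $\theta_t=e^{A/T}\theta_{t-1}$. Thus the flow $\dot\theta=A\theta$ is sampled $T$ times during a mission of unit duration.

Arm $i$ has mean $m_i^t=\mathbf c_i^\top\theta_t$. At time $t$ the team selects a set $S_t$ of $M$ arms and observes their means in independent $\mathcal N(0,\sigma^2)$ noise. Its regret is

$$\mathcal R=\mathbb E\sum_{t=1}^T\Big(\max_{|S|=M}\sum_{i\in S}m_i^t-\sum_{i\in S_t}m_i^t\Big).$$

Let $\mathcal R^*(T,\zeta)$ be the infimum over policies of the supremum of $\mathcal R$ over change points. These policies may know $T$, $\zeta$ and the system.

### B. The Observability Index

For a set $S$ of arms and an arm $j$, let $k(S,j)$ be the least $k\ge0$ such that

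$$\mathbf c_j^\top\in\operatorname{span}\{\mathbf c_l^\top A^q: l\in S,\ 0\le q\le k\},$$

and let $k(S,j)=\infty$ if there is none. This is a one-output version of the classical observability index [16]. Finite values are less than $d$, and $k(S,j)\ge1$ if $j\notin S$.

For $|S|=M$ and $j\notin S$, call $(S,j)$ an *overtaking pair* if some $i\in S$ and some $\theta\in\mathbb R^d$ satisfy

$$\mathbf c_l^\top\theta>\mathbf c_i^\top\theta=\mathbf c_j^\top\theta>\mathbf c_{l'}^\top\theta\quad\text{for all } l\in S\setminus\{i\},\ l'\notin S\cup\{j\},\qquad(\mathbf c_j-\mathbf c_i)^\top A\theta>0 .$$

At such a state, $j$ is about to displace $i$ from the optimal set $S$.

Call two arms $i,j$ *locked* if $A^\top(\mathbf c_i-\mathbf c_j)$ is a multiple of $\mathbf c_i-\mathbf c_j$. The flow can reverse the order of two arms exactly when they are not locked.

*Standing assumption:* Some two arms are not locked.

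An overtaking pair then exists. Indeed, take unlocked $i,j$ and a set $S$ containing $i$ but not $j$. The ordering conditions define a nonempty open subset of the hyperplane $\mathbf c_i^\top\theta=\mathbf c_j^\top\theta$, and $(\mathbf c_j-\mathbf c_i)^\top A\theta$ does not vanish identically on it. Either sign yields an overtaking pair, after exchanging $i$ and $j$ if necessary. Define

$$\kappa=\max\{k(S,j):(S,j)\text{ is an overtaking pair}\},\qquad\gamma=\frac{2\kappa}{6\kappa+3},$$

with $\gamma=1/3$ if $\kappa=\infty$.

### C. Conventions

Constants $C,c>0$ depend only on the system and may change from line to line. Put $\ell=\log T$, and write $X\lesssim Y$ for $X\le C\ell^CY$. In the proofs we take $T$ larger than a constant; shorter horizons $T\ge3$ are absorbed into the constants. Set

$$\epsilon_0=T^{-1/3},\qquad x_0=T^{-1/(6\kappa+3)},\qquad w_0=\lceil x_0T\rceil,$$

with $x_0=1$ if $\kappa=\infty$. Then $x_0\ge T^{-1/9}$ and $x_0T^{1/3}=T^\gamma\ge T^{2/9}$.

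The vector $\vartheta=e^{-At/T}\theta_t$ is constant on each segment, and $m_i^t=\phi_i(t)^\top\vartheta$ with $\phi_i(t)=e^{A^\top t/T}\mathbf c_i$. Write $\Delta_{ij}(t)=|m_i^t-m_j^t|$. Fix $L=C\ell\ge1$ that bounds the first two derivatives on $[0,1]$ of $y\mapsto\mathbf c_i^\top e^{Ay}u$, and of the difference of two such functions, whenever $\|u\|\le\ell$.

We often use the following bound. If $v_1,\dots,v_q$ are fixed independent vectors, and $b_1,\dots,b_q$ are determined before the segment containing $t$, then conditionally on that past,

$$\mathbb P\big[|v_r^\top\theta_t-b_r|\le\epsilon_r\text{ for all }r\big]\le C\epsilon_1\cdots\epsilon_q. \tag{1}$$

## III. Known Dynamics and Change Points: An Adaptive Window Approach

### A. The Observer UCL Algorithm

For a window $W$ of consecutive times, possibly empty, let $r_i^t$ denote the observed rewards and put

$$\Lambda_W=I+\sum_{t\in W}\sum_{i\in S_t}\phi_i(t)\phi_i(t)^\top,\qquad\mu_W=\Lambda_W^{-1}\sum_{t\in W}\sum_{i\in S_t}r_i^t\phi_i(t),$$

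$$E_W=\{u:\|u-\mu_W\|_{\Lambda_W}\le\ell\},\qquad\text{where }\|u\|_\Lambda^2=u^\top\Lambda u.$$

The empty window gives the ball of radius $\ell$.

Let $P=\lceil T^{7/9}\rceil$. Time $t$ is a *sweep step* for arm $i$ if $t\equiv i\pmod P$. All other times are *UCL steps*.

The algorithm runs in *epochs*. At time $t$, in an epoch that began at time $e$, it:

1. forms $\mathcal C_t=\bigcap_{W\subseteq[e,t-1]}E_W$ and the limits $Q_i^t=\max_{u\in\mathcal C_t}\phi_i(t)^\top u$;
2. selects the $M$ arms with the largest limits at a UCL step, or any set containing $i$ at a sweep step for $i$;
3. raises an *alarm* if $\bigcap_{W\subseteq[e,t]}E_W$ is empty, and otherwise tosses a coin with success probability $\lambda_t$;
4. begins a new epoch at $t+1$ after an alarm or a success.

Let $a_t$ be the time since the last alarm before $t$, with $a_t=t$ if there was none. Let $z_t$ be one plus the number of alarms before $t$. We take

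$$\lambda_t=\frac2{a_t+2}\quad(M\ge2),\qquad\lambda_t=\max\Big\{\frac2{a_t+2},\Big(\frac{z_t}T\Big)^{2/3}\Big\}\quad(M=1).$$

The algorithm uses only $T$, $M$, $A$ and the vectors $\mathbf c_i$.

### B. Regret Analysis of the Observer UCL Algorithm

*Theorem 1 (**Regret of the observer UCL algorithm**):* Under the standing assumption, for every choice of at most $\zeta$ change points:

(i) if $M\ge2$, then $\mathcal R\lesssim\zeta+\min\{T^{1/3},\zeta T^\gamma\}$;

(ii) if $M=1$, then $\mathcal R\lesssim\zeta^{2/3}T^{1/3}$;

(iii) if $M=1$, $\zeta=1$ and the coin for teams is used, then $\mathcal R\lesssim T^\gamma$.

We begin with some basic estimates and five lemmas.

*The good event.* Theorem 2 of [13] gives the following. For a fixed starting time, with probability at least $1-\delta$, every window that starts there and stays in its segment satisfies

$$\|\mu_W-\vartheta\|_{\Lambda_W}\le\sigma\sqrt{\log\det\Lambda_W+2\log(1/\delta)}+\|\vartheta\|.$$

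Call a segment *good* if $\|\vartheta\|\le\ell/2$ and $\vartheta\in E_W$ for every window inside it. Take $\delta=T^{-6}$ and use $\det\Lambda_W\le(CT)^d$. Under any sampling rule, a segment is then good with conditional probability at least $1-T^{-4}$.

By the Cauchy–Schwarz inequality, the event that some segment is not good contributes $O(1)$ to the regret. We therefore stop all regret sums and epoch counts at the first violation of goodness. Each step then costs at most $C\ell$, so the sweeps cost $\lesssim T^{2/9}$ in total.

*Counting epochs.* Within a segment, call an epoch *fresh* if it began in that segment and *stale* otherwise. A fresh epoch raises no alarm. Hence each segment contains at most one alarm, the first contains none, and $z_t\le\zeta$. Summing $\lambda_t$ over an interval $J$ inside a segment gives

$$\mathbb E[\text{number of epochs meeting }J\mid\vartheta,\text{ history before }J]\le C\ell+\mathbf 1(M=1)\,|J|(\zeta/T)^{2/3}. \tag{2}$$

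*The potential bound.* Step $t$ multiplies $\det\Lambda_{[a,t-1]}$ by at least $1+\max_{i\in S_t}\|\phi_i(t)\|^2_{\Lambda^{-1}_{[a,t-1]}}$, and these norms are bounded. So for every $a$,

$$\sum_{t\ge a}\max_{i\in S_t}\|\phi_i(t)\|^2_{\Lambda^{-1}_{[a,t-1]}}\le C\ell. \tag{3}$$

At a UCL step of a fresh epoch, let $i$ be the best unselected arm, $j$ the worst selected arm, and $g_t=(m_i^t-m_j^t)^+$. The step costs at most $Mg_t$. Since $m_i^t\le Q_i^t\le Q_j^t$,

$$g_t\le2\ell\|\phi_j(t)\|_{\Lambda^{-1}_{[e,t-1]}},\qquad\text{and so}\qquad\sum g_t^2\le C\ell^3. \tag{4}$$

The sum is over the UCL steps of one fresh epoch in its segment. Call $\sum g_t$ the *loss* of that epoch. By (4), the loss is $\lesssim\sqrt T$. Moreover, at most $C\ell^3/\epsilon^2$ steps have $g_t\ge\epsilon$, and they contribute at most $C\ell^3/\epsilon$.

*Lemma 1 (**Observation through the dynamics**):* Suppose $k=k(S,j)<\infty$. Let $\mathcal P\subseteq[t-np,t+np]$ be an arithmetic progression with $n\ge C$ terms and spacing $p$, where $x=np/T\le1$. Suppose a window $W$ contains at least $n/4$ times of $\mathcal P$ at which all arms of $S$ are sampled. Then

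$$\|\phi_j(t)\|^2_{\Lambda_W^{-1}}\le Cn^{-1}x^{-2k}.$$

*Proof:* For $u\in\mathbb R^d$ and $l\in S$, put $f_l(z)=\mathbf c_l^\top e^{A(xz+t/T)}u$ on $[-1,1]$. Write $|f|^2=\sum_{q<d}f^{(q)}(0)^2$. Since $f_l^{(q)}(0)=x^q\mathbf c_l^\top A^qe^{At/T}u$, the definition of $k$ gives

$$(\phi_j(t)^\top u)^2\le Cx^{-2k}\sum_{l\in S}|f_l|^2.$$

Each $f_l$ solves the linear differential equation whose characteristic polynomial is that of $xA$. The solutions with $|f|=1$ and $x\in[0,1]$ form a compact family of nonzero analytic functions.

We claim that, for some $c>0$ and all large $n$, every member of this family has absolute value below $c$ at no more than $n/8$ points of any grid of spacing $1/n$ in $[-1,1]$. Otherwise, counterexamples with $c\to0$ and $n\to\infty$ have a uniform limit in the family. That limit has finitely many zeros. It is bounded away from zero outside finitely many intervals of total length $1/16$, and these contain at most $n/16+O(1)$ grid points. This is a contradiction.

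Hence $u^\top\Lambda_Wu\ge c^2(n/8)\sum_l|f_l|^2$. Maximizing $(\phi_j(t)^\top u)^2/u^\top\Lambda_Wu$ over $u$ proves the lemma. ■

The starting time of an epoch depends on $\vartheta$. The next two lemmas therefore bound losses by functions of $\vartheta$ alone. We take these functions to be zero when $\|\vartheta\|>\ell$.

*Lemma 2 (**Loss on an interval**):* For each fixed interval $J$ inside a segment, there is a function of $\vartheta$ with mean $\lesssim1+|J|T^{-2/3}$ that bounds the loss of any one fresh epoch during $J$.

*Proof:* The steps with $g_t\le\epsilon_0$ contribute at most

$$\epsilon_0\sum_{t\in J}\sum_{i\ne j}\mathbf 1(\Delta_{ij}(t)\le\epsilon_0),$$

whose mean is at most $C|J|\epsilon_0^2$ by (1).

Let $D=\min_{t\in J,\,i\ne j}\Delta_{ij}(t)$. By (4), the other steps contribute at most $C\ell^3/\max\{\epsilon_0,D\}$. Each gap moves by at most $L|J|/T$ during $J$. Thus $\mathbb P[D\le\epsilon,\ \|\vartheta\|\le\ell]\le C(\epsilon+L|J|/T)$. Integrating this against $\epsilon^{-2}d\epsilon$ over $[\epsilon_0,1]$ completes the proof. ■

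*Lemma 3 (**Loss of an entire epoch**):* Let $\kappa<\infty$. For each fixed interval $J$ of at most $w_0$ steps inside a segment, there is a function of $\vartheta$ with mean $\lesssim T^\gamma$ that bounds the loss of any fresh epoch beginning in $J$.

*Proof:* Let $t_J=\max J$. Lemma 2 covers the steps up to $t_J+w_0$. Consider a later step with $g_t=m_i^t-m_j^t>0$, where $i,j$ are as in (4). Define

$$\delta_{ij}(t)=(\mathbf c_j-\mathbf c_i)^\top A\theta_t,\qquad\varrho_{ij}(t)=\min\Big\{|\delta_{ij}(t)|,\ \min_{l\ne i,j}\Delta_{il}(t)\Big\}.$$

For any fixed unlocked pair, (1) gives

$$\mathbb P[\Delta_{ij}(t)\le\epsilon,\ \varrho_{ij}(t)\le y]\le C\epsilon y. \tag{5}$$

We sort the steps into four classes and sum each bound over the possible pairs.

*(a) The arms $i,j$ are locked.* Then $g_t\ge c\Delta_{ij}(t_J)$. These steps contribute $\lesssim\min\{1/\Delta_{ij}(t_J),\sqrt T\}$, whose mean is $\lesssim1$.

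*(b) $g_t\ge x_0^2$.* These steps contribute $\lesssim x_0^{-2}\le T^{2/9}\le T^\gamma$.

*(c) The arms are unlocked, $g_t<x_0^2$, and $\varrho_{ij}(t)<8Lx_0$.* By (5), those steps with $g_t\le\epsilon_0$ are covered by a sum with mean $\lesssim T\epsilon_0^2x_0=T^\gamma$.

The others contribute $\lesssim T^{1/3}$. They can exist only if $\Delta_{ij}$ and $\varrho_{ij}$ are both at most $10Lx_0$ at one of $O(1/x_0)$ fixed times spaced $w_0$ apart. By (5), this has probability $\lesssim x_0$.

*(d) The arms are unlocked, $g_t<x_0^2$, and $\varrho_{ij}(t)\ge8Lx_0$.* Put

$$x=\min\{\varrho_{ij}(t)/(8L),\ (t-t_J)/T\}\ge x_0.$$

We claim that

$$g_t\le C\ell\epsilon_0(x_0/x)^{3/2}. \tag{6}$$

At time $t$, all other arms are at least $7Lx$ away from both $i$ and $j$. By the choice of $i$ and $j$, the arms above them are exactly $U=S_t\setminus\{j\}$.

Consider the earlier times $t-yT$ with $x/2\le y\le x$. They belong to the epoch. At these times the other arms remain on the same side of $i$ and $j$, with margin at least $6Lx$. Also, $m_j-m_i$ equals $-g_t-\delta_{ij}(t)y$, up to an error of at most $Lx^2/2$. Since $|\delta_{ij}(t)|y\ge4Lx^2$, the optimal set at all these times is

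$$S=U\cup\{i\}\ \text{ if }\delta_{ij}(t)>0,\qquad S=U\cup\{j\}\ \text{ if }\delta_{ij}(t)<0,$$

with margin at least $x^2\ge x_0^2$.

By (4), a different set is selected at $\lesssim x_0^{-4}\le T^{4/9}$ of these UCL steps, and there are $O(T^{2/9})$ sweep steps. As $xT\ge T^{8/9}$, the team selected $S$ in at least a quarter of the last $\lfloor xT\rfloor$ steps.

If $\delta_{ij}(t)<0$, then $k(S,j)=0$. If $\delta_{ij}(t)>0$, take a fixed vector $v$ with $\mathbf c_l^\top v=\mathbf 1(l=j)$ for all $l$. The state $\theta_t+g_tv$ ties $i$ with $j$ and leaves the other means unchanged. It alters $\delta_{ij}(t)\ge8Lx$ by at most $Cx^2$. So $(S,j)$ is an overtaking pair, and $k(S,j)\le\kappa$.

In both cases Lemma 1 and (4) give

$$g_t\le C\ell(xT)^{-1/2}x^{-\kappa}=C\ell\epsilon_0(x_0/x)^{\kappa+1/2},$$

which implies (6).

Inequality (6) involves only $t$ and $\vartheta$, because $g_t=\Delta_{ij}(t)$. Split according to which term defines $x$. For the first term, split further according to $2^q\le\varrho_{ij}(t)/(8Lx_0)<2^{q+1}$. By (1) and (5), the sum of all gaps that satisfy (6) has mean

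$$\lesssim T\sum_{q\ge0}\epsilon_0^22^{-3q}\,2^qx_0+\sum_{t>t_J+w_0}\epsilon_0^2\Big(\frac{w_0}{t-t_J}\Big)^3\lesssim T^\gamma .\qquad ■$$

We turn to stale epochs. Let $\nu=\nu_s$ be a change point at which the running epoch has completed $n\ge1$ steps. Condition on the history before $\nu$, which may be arbitrary, and suppress the coins from $\nu$ on. For $0\le w<T_s$, let $p(w)$ be the probability that this epoch contains step $\nu+w$.

*Lemma 4 (**Survival of a stale epoch**):* Let $n'=\min\{n,w\}\ge1$. Then:

(i) if $M=1$, then $p(w)\lesssim n'^{-1/2}+T^{-1/3}$;

(ii) if $M\ge2$, then $p(w)\lesssim1/n'+T^{-2/3}\min\{1,(P/n')^{1/2}\}$.

*Proof:* Suppose that the epoch survives. At a cost of $T^{-4}$ in probability, suppose also that the new segment is good. Put $v=\min\{n',\lfloor T^{2/3}\rfloor\}$. We may assume $v\ge4N$, so at least half of any $v$ consecutive steps are UCL steps. Let $\epsilon=C\ell^{3/2}v^{-1/2}$ with $C$ large. In particular, $2Lv/T\le\epsilon$.

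By (3), there is a UCL step $t_0\in[\nu-v,\nu)$ at which $\phi_i(t_0)^\top u$ varies by at most $\epsilon$ over $E_{[\nu-v,t_0-1]}$, for every $i\in S_{t_0}$. Take the first such step, which is determined before $\nu$. Similarly, there is a UCL step $t_1\in[\nu,\nu+v)$ with this property for $E_{[\nu,t_1-1]}$ and $S_{t_1}$.

The set $\mathcal C_{t_1}$ is nonempty and is contained in $\mathcal C_{t_0}$, which lies in the ball of radius $\ell$. Therefore

$$Q_i^{t_1}\le Q_i^{t_0}+\epsilon\ \text{ for all }i,\qquad Q_i^{t_1}\ge Q_i^{t_0}-2\epsilon\ \text{ for }i\in S_{t_0}.$$

The lower bound extends to $j\in S_{t_1}\setminus S_{t_0}$. Indeed, for $i\in S_{t_0}\setminus S_{t_1}$,

$$Q_j^{t_1}\ge Q_i^{t_1}\ge Q_i^{t_0}-2\epsilon\ge Q_j^{t_0}-2\epsilon.$$

Both $\vartheta$ and $\mathcal C_{t_1}$ lie in $E_{[\nu,t_1-1]}$, so $|Q_j^{t_1}-m_j^{t_1}|\le\epsilon$ for $j\in S_{t_1}$. Also $|m_j^{t_1}-m_j^\nu|\le\epsilon$. Consequently,

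$$|m_j^\nu-Q_j^{t_0}|\le4\epsilon\quad\text{for at least $M$ arms }j. \tag{7}$$

The numbers $Q_j^{t_0}$ precede the change. A union bound and (1) now prove (i), and prove (ii) when $n'\le CP$.

For larger $n'$, apply Lemma 1 with $S=\{j\}$ to the sweep steps of each arm $j$ on either side of $\nu$. The ellipsoids $E_{[\nu-n',\nu-1]}$ and $E_{[\nu,\nu+n'-1]}$ both have width $\lesssim(P/n')^{1/2}$ in every direction $\phi_j(\nu)$. They intersect, and the second contains $\vartheta$. So every $m_j^\nu$ is within $\lesssim(P/n')^{1/2}$ of a number fixed before $\nu$.

Apply (1) to two arms from (7) and to a third arm, which exists because $N>M\ge2$. This proves (ii). ■

Now restore the coins. Let $\pi(w)=\prod_{q<w}(1-\lambda_{\nu+q})$, computed as if no alarm occurs. The coins use independent randomness, so the conditional expected number of stale steps in segment $s$ is

$$X_s=\sum_{w<T_s}\pi(w)p(w),\qquad\text{and}\qquad\sum_{w\ge0}\pi(w)\le2/\lambda_\nu. \tag{8}$$

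For the last inequality, put $a=a_\nu$. Then $\pi(w)\le\frac{a(a+1)}{(a+w)(a+w+1)}$, which sums to $a+1$. When $M=1$ we also have $\pi(w)\le(1-(z_\nu/T)^{2/3})^w$. We set $X_s=0$ if there is no stale epoch.

*Lemma 5 (**Age at a change point**):* $\mathbb E[\mathbf 1(n\ge1)/(n\lambda_\nu)]\le C\ell$.

*Proof:* If the epoch began at time 1 or after an alarm, then $a_\nu=n+1$, so $1/(n\lambda_\nu)\le2$. Otherwise the coin succeeded at time $\nu-n-1$, and $1/\lambda_\nu\le1/\lambda_{\nu-n-1}+n$. Hence

$$\frac{\mathbf 1(n\ge1)}{n\lambda_\nu}\le2+\sum_{q=1}^{\nu-2}\frac{\mathbf 1(\text{success at }\nu-q-1)}{q\,\lambda_{\nu-q-1}}.$$

The $q$th summand has mean at most $1/q$. ■

*Proof of Theorem 1:* We start with (i). Put $B_s=1+\min\{T_sT^{-2/3},T^\gamma\}$. It suffices to show that segment $s$ costs $\lesssim B_s$, apart from sweeps.

Insert Lemma 4(ii) into (8). The term $1/n'$ contributes $\lesssim1+1/(n\lambda_\nu)$. The other term contributes $\lesssim T_sT^{-2/3}$. It also contributes

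$$\lesssim T^{-2/3}P^{1/2}\big(\sqrt T+n^{-1/2}\lambda_\nu^{-1}\big)\lesssim T^{2/9}\big(1+1/(n\lambda_\nu)\big).$$

By Lemma 5, $\mathbb E X_s\lesssim B_s$. This bounds the stale regret.

If $T_s\le w_0$, then Lemma 2 and (2) bound the fresh regret by $\lesssim B_s$. Suppose $T_s>w_0$, so that $\kappa<\infty$ and $T^\gamma\le B_s$. Call the segment *late* if it has an alarm at or after $\nu_s+w_0$.

By Markov's inequality, the segment is late with probability $\lesssim B_s/w_0$. After the alarm, the expected number of epochs is at most $C\ell$, and each loses $\lesssim\sqrt T\le w_0$. The late case thus contributes $\lesssim B_s$.

For the other case, cut the segment into consecutive cells of $w_0$ steps, the last possibly shorter. An epoch beginning in cell $q\ge3$ is started by a coin with $a_t\ge(q-2)w_0$. Given $\vartheta$, the expected number of such epochs is at most $2/(q-2)$. For the first two cells it is at most $C\ell$. Applying Lemma 3 to each cell and summing gives $\lesssim T^\gamma$. This proves (i).

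The same argument proves (iii), since there is then no stale epoch.

For (ii), cut each segment into cells of at most $\lceil(T/\zeta)^{2/3}\rceil$ steps, using at most $\zeta+\zeta^{2/3}T^{1/3}$ cells in all. By (2) and Lemma 2, the fresh regret is $\lesssim\zeta+\zeta^{2/3}T^{1/3}+T^{1/3}$.

Next use Lemma 4(i), (8) and $\lambda_\nu\ge T^{-2/3}$. Splitting $\sum_w\pi(w)w^{-1/2}$ at $w=1/\lambda_\nu$ gives

$$X_s\lesssim\lambda_\nu^{-1/2}\big(1+(n\lambda_\nu)^{-1/2}\big). \tag{9}$$

Choose an integer $w_1\lesssim1$ for which Lemma 4(i) gives $p(w_1)\le1/2$ whenever $n\ge w_1$ and $T_s>w_1$. Call the change *typical* if these two conditions hold and $\lambda_\nu\le1/(2w_1)$.

For an atypical change, $X_s\le\min\{T_s,2/\lambda_\nu\}\lesssim1+1/(n\lambda_\nu)$. By Lemma 5, these changes cost $\lesssim\zeta$ in total.

A typical change produces an alarm in its segment with conditional probability at least $\pi(w_1)(1-p(w_1))\ge1/4$. Different segments that contain alarms have different values of $z_{\nu_s}$. Therefore

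$$\sum_s\mathbb E\big[\mathbf 1(s\text{ typical})/\lambda_{\nu_s}\big]\le4\sum_{z=1}^\zeta(T/z)^{2/3}\le12\,T^{2/3}\zeta^{1/3}.$$

By (9), the Cauchy–Schwarz inequality and Lemma 5, typical changes cost

$$\lesssim(T^{2/3}\zeta^{1/3})^{1/2}\zeta^{1/2}=\zeta^{2/3}T^{1/3}.\qquad ■$$

The proof uses the prior only through (1) and a Gaussian tail bound. Theorem 1 therefore remains true if an adversary chooses the law of each new state from the past, provided its density is at most $Ce^{-\|\theta\|^2/C}$.

## IV. Known Dynamics and Change Points: Fundamental Limits

*Theorem 2 (**Lower bounds for every policy**):* For $1\le\zeta\le T$:

(i) under the standing assumption, $\mathcal R^*(T,\zeta)\ge c\big(\zeta+\min\{T^{1/3},\zeta T^\gamma\}\big)$ for every $M$, even if the change points are announced;

(ii) if $M=1$ and $\zeta\ge2$, then $\mathcal R^*(T,\zeta)\ge c\,\zeta^{2/3}T^{1/3}$ for every matrix $A$.

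*Proof:* The set selected at a change point is independent of the new state. Each change point therefore costs at least $c$, and $\mathcal R^*\ge c\zeta$.

*Statement (i).* Place $\zeta$ change points $n_0=\lfloor T/\zeta\rfloor$ steps apart. If $n_0<T^{2/3}$, the bound $c\zeta$ suffices, so assume otherwise. Fix a segment starting at $\nu$ and condition on the earlier history. Let $R(\theta)$ be the expected regret in the segment when its initial state is $\theta$. Use the local time $y=(t-\nu)/T$.

Take an overtaking pair $(S,j)$ with $k(S,j)=\kappa$, witnessed by an arm $i$ and a state $\theta^\circ$. By the definition of $k$, there is a vector $u$ with

$$\mathbf c_j^\top u=1,\qquad\mathbf c_l^\top A^qu=0\quad\text{for }l\in S,\ q<\kappa.$$

For $l\in S$ we thus have $|\mathbf c_l^\top e^{Ay}u|\le Cy^\kappa$, and this quantity is zero if $\kappa=\infty$.

Put $f_\theta(y)=(\mathbf c_j-\mathbf c_i)^\top e^{Ay}\theta$. By continuity, there are a ball $\mathcal K$ centered at $\theta^\circ$ and constants $b,x_1\in(0,1)$ such that, for $\theta\in\mathcal K$ and $y\le x_1$:

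- the arms of $S\setminus\{i\}$ are above both $i$ and $j$, and the remaining arms are below both;
- $b\le f_\theta'(y)\le1/b$ and $f_u(y)\ge1/2$.

Set $x=\min\{x_1,x_0,n_0/T\}\ge T^{-1/3}$ and $\epsilon=bT^{-1/3}$. Let $\Theta$ consist of the states in the concentric ball of half the radius that satisfy $-bx\le f_\theta(0)\le-bx/2$. After decreasing $x_1$ if necessary, $\Theta$ has volume at least $cx$.

Fix $\theta\in\Theta$ and put $\theta^+=\theta+\epsilon u\in\mathcal K$. The function $f_\theta$ vanishes at some $y_\theta\in[b^2x/2,x]$. Let $\mathcal I$ be the set of steps with

$$y_\theta-b\epsilon/4\le y\le y_\theta-b\epsilon/8.$$

These steps lie in the segment, and $|\mathcal I|\ge c\epsilon T$.

Under $\theta$, every step up to the end of $\mathcal I$ that does not select $S$ costs at least $b^2\epsilon/8$. Under $\theta^+$, every step of $\mathcal I$ that selects $S$ costs at least $\epsilon/2-\epsilon/4$. Let $D$ be the event that $S$ is selected in at least half of $\mathcal I$. Then

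$$R(\theta)+R(\theta^+)\ge c\epsilon^2T\big(\mathbb P_\theta[D^c]+\mathbb P_{\theta^+}[D]\big)\ge cT^{1/3}e^{-\mathrm{KL}}.$$

Here KL is the divergence from $\mathbb P_\theta$ to $\mathbb P_{\theta^+}$ up to the end of $\mathcal I$. We used the Bretagnolle–Huber inequality $\mathbb P[D^c]+\mathbb Q[D]\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb Q)}$ [17, Theorem 14.2].

We bound KL by the chain rule. The steps that select $S$ contribute at most $C\epsilon^2Tx^{2\kappa+1}\le C$ in total, and nothing if $\kappa=\infty$. Every other step contributes at most $C\epsilon^2$, and the expected number of such steps is at most $CR(\theta)/\epsilon$. Hence $\mathrm{KL}\le C+C\epsilon R(\theta)$.

Either $R(\theta)\ge T^{1/3}$, or KL is bounded. In both cases $R(\theta)+R(\theta^+)\ge cT^{1/3}$. The prior density is bounded below on $\mathcal K$, so integrating over $\Theta$ shows that the segment costs at least $cxT^{1/3}$. Summing over the $\zeta$ segments proves (i).

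*Statement (ii).* Form $\lfloor\zeta/2\rfloor$ blocks of $n_0=\lfloor T/\lfloor\zeta/2\rfloor\rfloor$ steps, each beginning with a change point. If $n_0$ is bounded, the bound $c\zeta$ suffices. Otherwise it is enough to show that each block costs at least $cn_0^{1/3}$.

Choose a ball $\mathcal K$ and a constant $x_1\in(0,1)$ such that, from any initial state in $\mathcal K$, arm 1 leads all others by at least 1 for $y\le x_1$. Let $\beta>0$ be the prior probability of $\mathcal K$. Put $w=\lfloor n_0^{2/3}\rfloor$ and $K=\lfloor x_1n_0/w\rfloor-1$. In a block starting at $\nu$, define the slots $[\nu+qw,\nu+(q+1)w)$ for $q=1,\dots,K$.

Independently for each block, insert no further change with probability $1/2$; call this the null case. Otherwise insert one change at the start of a uniformly chosen slot. At most $\zeta$ change points are used.

Condition on the history before the block, and let $\theta$ be its initial state. Let $\alpha_q$ be the null probability that $\theta\in\mathcal K$ and the robot selects an arm other than 1 during slot $q$. The null regret is at least $\sum_q\alpha_q$.

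Now suppose that $\theta\in\mathcal K$ and the change occurs at slot $q$. With probability at least $cw^{-1/2}$, the new state has three properties:

- its norm is at most $C$;
- its mean at arm 1 is within $w^{-1/2}$ of the null mean;
- it puts arm 2 above arm 1 by at least 1.

Since $w/T\le w^{-1/2}$, the mean at arm 1 then stays within $Cw^{-1/2}$ of the null mean throughout the slot. Arm 2 stays ahead of arm 1 by at least $1/2$.

Whether the robot stays at arm 1 throughout the slot depends only on the earlier history, its own randomness, and the $w$ potential rewards of arm 1. For these variables, the likelihood ratio of the null to the alternative has second moment at most $C$ under the alternative. The Cauchy–Schwarz inequality gives

$$\mathbb P_{\rm alt}[\text{stay}]\ge c\,\mathbb P_{\rm null}[\text{stay}]^2.$$

Staying costs at least $w/2$. Averaging over $\theta$ and using Jensen's inequality, the regret in this case is at least $c\sqrt w\,(\beta-\alpha_q)^2$.

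Either half of the slots have $\alpha_q\ge\beta/2$, or half have $\alpha_q\le\beta/2$. The block therefore costs at least $c\min\{K,\sqrt w\}\ge cn_0^{1/3}$. ■

*Corollary 3 (**Optimal regret**):* Under the standing assumption, up to a factor $C(\log T)^C$ and for all $1\le\zeta\le T$,

$$\mathcal R^*(T,\zeta)\ \text{ equals }\ \begin{cases}\zeta+\min\{T^{1/3},\ \zeta T^{2\kappa/(6\kappa+3)}\},&M\ge2\ \text{ or }\ \zeta=1,\\[2pt] \zeta^{2/3}T^{1/3},&M=1\ \text{ and }\ \zeta\ge2.\end{cases}$$

*Proof:* Combine Theorems 1 and 2. ■

## V. Illustrations

In the first three examples $d=N$ and $\mathbf c_i=e_i$, so the state is the field itself.

*Generic coupling.* For almost every $A$, we have $\kappa=k_0:=\lceil N/M\rceil-1$. To see this, fix $S$ and $j\notin S$. Split the arms into $M$ chains of $k_0$ or $k_0+1$ arms that start at the members of $S$, with $j$ last in a longer chain. Choose $A$ so that the rows $e_l^\top A^q$ run along these chains.

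The rows with $q\le k_0$ then span $\mathbb R^N$, while those with $q<k_0$, together with $e_j^\top$, are independent. Each property is the nonvanishing of a minor, so both hold for almost every $A$. The standing assumption also holds for almost every $A$.

For a team facing a bounded number of changes, the regret exponent is therefore $2/9$ if $M\ge N/2$, $4/15$ if $N/3\le M<N/2$, and $2/7$ if $N/4\le M<N/3$.

*Transport around a ring.* Let $\dot m_i=m_{i-1}-m_i$, with indices modulo $N\ge3$. Since $e_l^\top(A+I)^q=e_{l-q}^\top$, the value $k(S,j)$ is the distance from $j$ downstream to $S$. Its maximum is $N-M$, attained by $S=\{1,\dots,M\}$ and $j=M+1$.

This pair is overtaking with $i=1$, because at the tie $\dot m_j-\dot m_1=m_M-m_N>0$. Hence $\kappa=N-M$. For a bounded number of changes, every additional robot strictly lowers the exponent.

*Independent decay.* If $A$ is diagonal and not a multiple of the identity, then $\kappa=\infty$. The optimal regret of a team is $\zeta+T^{1/3}$, up to logarithms.

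*Partitioning the environment.* It was suggested in [1] to give each robot its own cell and run a single-robot policy there. Suppose some cell has at least two regions and $\zeta\ge2$. By Theorem 2(ii), such a scheme incurs regret at least $c\zeta^{2/3}T^{1/3}$, even against the best region of each cell.

A team that pools its data does polynomially better, against the best $M$ regions overall, whenever $\kappa<\infty$ and $\zeta$ is bounded. At $\zeta=\lceil T^{1/3}\rceil$, for any $\kappa$, the two exponents are $5/9$ and $1/3$.

## VI. Conclusions

We determined, up to logarithmic factors, the optimal regret for surveillance of a field that follows known linear dynamics and is redrawn at arbitrary times. For a team, the exponent is set by how many derivatives separate the occupied regions from a region that can overtake them. For a single robot, the cost of noticing changes dominates. An adaptive-window UCL algorithm attains both rates without knowing how many changes occur.

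Several questions remain open here. We did not optimize the logarithmic factors, and we excluded dynamics that never alter the ranking of the regions. Travel costs and process noise are not modeled. Dynamics that complete a growing number of cycles during the mission would need a further analysis, as would nonlinear flows, where the observability index can vary with the state.
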